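# Approximation of optimal feedback control by n + 2 smooth feedback laws

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the finite horizon optimal control problem in $\mathbb R^n$ with bounded Lipschitz data and a compact convex control set. Its optimal feedback is in general discontinuous, and every continuous law may lose a fixed amount from some initial state. We prove that, for every compact set of initial states and times and every $\varepsilon>0$, there are $n+2$ smooth feedback laws such that from each initial point one of them, applied without switching, is $\varepsilon$-optimal. For a fixed initial time, $n+1$ laws suffice. An example in each dimension shows that neither number can be lowered. The laws tolerate small measurement errors, and can be sampled and interpolated with sufficiently small time and space steps of any ratio. If switching is allowed, one smooth law, one open-loop signal and one bit of memory suffice. For a single law we bound the worst loss from below by the irreversibility of the Hamilton–Jacobi–Bellman equation. For $C^1$ data, the loss can be made arbitrarily small on all compact sets if and only if this bound vanishes.

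**Keywords** Optimal feedback control · Hamilton–Jacobi–Bellman equation · Smooth feedback · Measurement error

**AMS Subject Classifications** 49L20 · 49L25 · 49N35 · 93B52

## 1 Introduction

The main attraction of dynamic programming is that it produces optimal controls in feedback form. For the general finite horizon problem, Guo and Wu [10] construct such a feedback from a discretization of the Hamilton–Jacobi–Bellman (HJB) equation with time step $h$ and mesh size $k$. They prove that the resulting controls form a minimizing sequence when $k=O(h^{2+c})$, $c>0$.

Their law is a selection from a set of minimizers, and is in general discontinuous. Discontinuous laws are sensitive to errors in the measured state [11,14]. One would prefer a continuous law, such as an interpolated table of controls or a polynomial. However, if optimal trajectories from nearby states separate, a continuous law must send some trajectory between them, and that trajectory may be expensive. This raises the question of how much discontinuity a nearly optimal feedback really needs.

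Several approaches are known. Extremal aiming [5,12] gives discontinuous sampled laws, which tolerate measurement errors that are small compared with the sampling step [6]. Nearly optimal patchy feedbacks [1,3] are piecewise constant, with a number of patches that depends on the accuracy. Hysteresis between local controllers gives robust hybrid laws for stabilization [15] and, for a class of analytic driftless systems, for nearly minimal time [16]. Smooth laws have been obtained by giving up some initial states: Rifford [18] proves almost global stabilization, and Kunisch and Vásquez-Varas [13] obtain $L^p$ bounds on the loss under regularity assumptions on the value function. To our knowledge, no bound independent of the accuracy has been given for the number of smooth laws needed to serve every initial state without switching. In this paper we determine that number.

Let $T>0$ and $Q=\mathbb R^n\times[0,T]$. For $q=(x,s)\in Q$, consider the system

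$$y'(t)=f(y(t),t,u(t)),\quad t\in(s,T],\qquad y(s)=x, \tag{1.1}$$

with measurable controls $u(t)\in\mathbb U$. The cost and the value function are

$$J_q(u)=\int_s^T L(y(t),t,u(t))\,dt+\psi(y(T)),\qquad w(q)=\inf_u J_q(u). \tag{1.2}$$

Throughout the paper we assume:

**(H)** $\mathbb U$ is a compact convex subset of a Euclidean space. The functions $f,L,\psi$ are bounded, continuous, and Lipschitz in $(x,t)$ uniformly in $u$.

These are the hypotheses of [10] together with the convexity of $\mathbb U$, which serves only to interpolate between control values. We assume neither controllability nor convexity of the velocity sets or costs. Write $M_f=\sup\|f\|$. The function $w$ is Lipschitz, and is the viscosity solution of

$$-\min_{u\in\mathbb U}Aw(q,u)=0,\quad w(\cdot,T)=\psi,\qquad\text{where } A\phi(q,u)=\phi_t(q)+\nabla_x\phi(q)\cdot f(q,u)+L(q,u). \tag{1.3}$$

**Definition 1.1** A *smooth law* is a $C^\infty$ map $m:Q\to\mathbb U$. A *$\delta$-trajectory* of $m$ is a pair $(y,u)$ satisfying (1.1) and $\|u(t)-m(y(t),t)\|\le\delta$ almost everywhere. Its *loss* is $J_q(u)-w(q)$. Let $E(q;m)$ be the supremum of the losses of the $0$-trajectories of $m$ from $q$. For compact $Z\subset Q$, put

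$$\Gamma_r(Z)=\inf_{m_1,\dots,m_r}\ \sup_{q\in Z}\ \min_{1\le i\le r}E(q;m_i).$$

Thus $\Gamma_r(Z)$ is the unavoidable loss when one of $r$ smooth laws is chosen at the start and kept until time $T$.

**Theorem 1.1** *Assume* (H). *Then $\Gamma_{n+2}(Z)=0$ for every compact $Z\subset Q$, and $\Gamma_{n+1}(Z_0)=0$ for every compact $Z_0\subset\mathbb R^n\times\{0\}$. For every $n\ge1$ there are a problem satisfying* (H) *and such sets $Z,Z_0$ with $\Gamma_{n+1}(Z)\ge1/16$ and $\Gamma_n(Z_0)\ge1/16$.*

For open-loop controls depending continuously on the initial point, the upper bound would follow by colouring a fine cover of $Z$, as in the theory of topological complexity [8]. That argument does not give feedback laws. Trajectories from different pieces of one colour can meet, and a feedback must then give them the same control.

Our idea is to approximate $w$ by a minimum of finitely many polynomials, and to remove only those corners of the minimum at which no control is good for all active polynomials. Min–max criteria of this kind, and their relation to repulsive singular sets, appear in Rifford's work on control-Lyapunov functions [17]. Here the tolerance in the criterion increases during each time step. This makes the removed set unreachable during the step, with no further assumption. A law can therefore fail only on entering a step, and these failures can be put in general position.

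Besides Theorem 1.1, we prove that (a) on compact sets, $w$ is a uniform limit of minima of $n+2$ polynomial supersolutions of (1.3); (b) for $C^1$ data, one law suffices on all compact sets exactly when $w$ is recovered by solving (1.3) in the opposite time direction; and (c) with switching, one bit of memory gives robust near-optimality on compact sets, while memoryless laws in general do not. These are existence results, and we do not bound the gains of the laws.

Section 2 constructs the feedback on one time step. Section 3 proves the upper bounds and (a). Section 4 gives the example and (b). Section 5 presents the switching algorithm and proves (c). Section 6 contains concluding remarks.

## 2 Time-discretization and local feedback laws

Fix $R$ such that the initial points under consideration satisfy $\|x\|\le R$. Set

$$D_0=\{(x,t)\in Q:\|x\|\le R+M_ft\},\qquad D=\{(x,t)\in Q:\|x\|<R+1+M_ft\}.$$

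No trajectory leaves $D_0$, $D$ or $\overline D$.

Given $u_1,\dots,u_d\in\mathbb U$, let $\Sigma$ be the simplex of probability vectors in $\mathbb R^d$. For $\lambda\in\Sigma$ put $f(q,\lambda)=\sum_i\lambda_if(q,u_i)$, and define $L(q,\lambda)$ and $A\phi(q,\lambda)$ in the same way.

A *relaxed law* is a map $\lambda:Q\to\Sigma$ that is Lipschitz on each slab of some finite partition of the time interval. It has a unique trajectory from each $q$. The cost $J(q;\lambda)$ of this trajectory is Lipschitz in $q$.

The first lemma collects standard chattering and smoothing arguments.

**Lemma 2.1** *Let $\lambda$ be a relaxed law and $\eta>0$.*

(i) *There are a globally Lipschitz smooth law $m$ and $\delta>0$ such that every $\delta$-trajectory of $m$ starting in $\overline D$ stays within $\eta$ of the trajectory of $\lambda$ from the same point. Their accumulated running costs differ by at most $\eta$ at all times.*

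(ii) *There are a Lipschitz relaxed law $\lambda'$ and a polynomial $\phi$ such that $|\phi-J(\cdot\,;\lambda)|\le\eta$ and $A\phi(q,\lambda'(q))\le\eta$ on $\overline D$.*

*If $\lambda$ is independent of $x$, so are $m$ and $\lambda'$. Moreover:*

(iii) *If $\phi$ is $C^1$ near a compact set $K\subset Q$ and $\min_uA\phi(q,u)<\eta$ on $K$, then some relaxed law $\lambda''$ satisfies $A\phi(q,\lambda''(q))<\eta$ on $K$.*

*Proof* Extend $f,L,\lambda$ constantly in time outside $[0,T]$, and let $\lambda'$ be a mollification of $\lambda$. Its Lipschitz constant in $x$ does not increase, and $\int_0^T\sup_x\|\lambda'-\lambda\|\,dt$ is as small as we wish. By Gronwall's inequality, it suffices to prove (i) and (ii) for $\lambda'$.

(i) Let $b_0=0$ and $b_i=\lambda'_1+\dots+\lambda'_i$. For small $\tau>0$, take a smooth $1$-periodic function $\rho\ge0$ of mean one, supported within distance $\tau$ of the integers. Define

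$$m(x,t)=\sum_{i=1}^d u_i\int_{b_{i-1}(x,t)}^{b_i(x,t)}\rho(t/\tau-\xi)\,d\xi\in\mathbb U.$$

Along any trajectory, the $b_i$ vary by $O(\tau)$ on a time interval of length $\tau$. Such an interval therefore splits into sets of relative measure $\lambda_i'+O(\tau)$ on which $m=u_i$, and a remainder of relative measure $O(\tau)$.

Let $g=(f,L)$, and let $\omega$ be its modulus of continuity in $u$ on $\overline D\times\mathbb U$. Along a $\delta$-trajectory $q(t)=(y(t),t)$ we obtain

$$\Big\|\int_s^t\big[g(q(\sigma),u(\sigma))-g(q(\sigma),\lambda'(q(\sigma)))\big]d\sigma\Big\|\le C\tau+T\omega(\delta),$$

where $C$ is independent of $\tau$ and $\delta$. Since $g(q,\lambda'(q))$ is Lipschitz, Gronwall's inequality gives (i).

(ii) The formula for $V=J(\cdot\,;\lambda')$ defines a locally Lipschitz function on $\mathbb R^{n+1}$. It satisfies $DV\cdot b+l=0$ almost everywhere, where $b=(f(q,\lambda'(q)),1)$ and $l=L(q,\lambda'(q))$ are Lipschitz. Its convolution $V_\tau$ with a mollifier $\rho_\tau$ satisfies

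$$DV_\tau(q)\cdot b(q)+l(q)=\int\rho_\tau(q-q')\big[DV(q')\cdot(b(q)-b(q'))+l(q)-l(q')\big]dq'=O(\tau)$$

on $\overline D$. Approximate $V_\tau$ in $C^1(\overline D)$ by a polynomial.

(iii) Cover $K$ by finitely many open sets, on each of which one control gives the strict inequality. Use a subordinate partition of unity as weights. □

**Lemma 2.2** *For every $\varepsilon>0$ there are controls $u_1,\dots,u_d$, polynomials $\phi_1,\dots,\phi_M$ and Lipschitz maps $\nu_\alpha:[0,T]\to\Sigma$ such that, on $\overline D$,*

$$v:=\min_\alpha\phi_\alpha\le w+\varepsilon,\qquad v(\cdot,T)\ge\psi-\varepsilon,\qquad A\phi_\alpha((x,t),\nu_\alpha(t))\le\varepsilon. \tag{2.1}$$

*Proof* From each initial point there are nearly optimal step controls, for example those of [10, Theorem 4.2]. Extend them to $[0,T]$. The functions $q\mapsto J_q(u)$ are Lipschitz uniformly in $u$. By compactness, finitely many step controls $u^\alpha$ therefore satisfy $\min_\alpha J_q(u^\alpha)\le w(q)+\varepsilon/2$ on $\overline D$.

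Let $u_1,\dots,u_d$ be their values. Each $u^\alpha$ is a relaxed law independent of $x$. Apply Lemma 2.1(ii) to it with $\eta=\varepsilon/2$. □

Fix these objects. Let $B\ge1$ bound all $|A\phi_\alpha|$ on $\overline D\times\mathbb U$. Let $\Lambda$ be $1+M_f$ times a common Lipschitz constant of the functions $A\phi_\alpha(\cdot,u)$ on $\overline D$. Choose $h=T/N$ so that

$$\Lambda h\le\varepsilon,\qquad Bh\le\varepsilon, \tag{2.2}$$

and put $s_j=jh$ and $Q_j=\mathbb R^n\times[s_j,s_{j+1}]$.

For $a\in\mathbb R^M$, define

$$v^a=\min_\alpha(\phi_\alpha+a_\alpha),\qquad I(q)=\{\alpha:\phi_\alpha(q)+a_\alpha=v^a(q)\},$$

$$\kappa(q)=\min_{\lambda\in\Sigma}\max_{\alpha\in I(q)}A\phi_\alpha(q,\lambda).$$

On the $j$-th step we use the increasing tolerance $\theta(t)=2\varepsilon+\Lambda(t-s_j)\le3\varepsilon$, and set

$$O_j(a)=\{q=(x,t)\in D\cap Q_j:\ \kappa(q)<\theta(t)\}. \tag{2.3}$$

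**Proposition 2.1** [Invariant domain on one step] *For every $a$ and $j$, the following hold.*

(i) *The set $O=O_j(a)$ is relatively open in $Q_j$. It contains every $q\in D\cap Q_j$ for which $I(q)$ is a singleton.*

(ii) *There is a smooth map $\lambda:O\to\Sigma$ whose trajectory from any $(x,s)\in O$ remains in $O$ up to and including time $s_{j+1}$. It satisfies*

$$v^a(y(s_{j+1}),s_{j+1})+\int_s^{s_{j+1}}L\,dt\le v^a(x,s)+3\varepsilon h. \tag{2.4}$$

*Proof* Let $q\in O$, and let $\lambda_q$ attain $\kappa(q)$. For $q'$ near $q$ we have $I(q')\subset I(q)$. Hence the strict inequalities $A\phi_\alpha(q',\lambda_q)<\theta(t')$, $\alpha\in I(q')$, hold near $q$, and $O$ is open. If $I(q)$ is a singleton, then $\kappa(q)\le\varepsilon$ by (2.1). This proves (i).

Since $A\phi_\alpha$ is affine in $\lambda$, a partition of unity combines the $\lambda_q$ into a smooth map with

$$A\phi_\alpha(q,\lambda(q))<\theta(t),\qquad q=(x,t)\in O,\quad\alpha\in I(q).$$

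Let $q(t)=(y(t),t)$ be a trajectory of this map in $O$. The function $v^a(q(t))$ is Lipschitz, and every active $\phi_\alpha+a_\alpha$ touches it from above. Their derivatives therefore agree wherever they exist. Thus

$$\frac d{dt}v^a(q(t))+L\big(q(t),\lambda(q(t))\big)<\theta(t)\quad\text{a.e.} \tag{2.5}$$

Suppose that the trajectory lies in $O$ on $[s,t^*)$, where $s<t^*\le s_{j+1}$, and that its limit $q^*$ at $t^*$ is not in $O$. Since $q^*\in D$, we have $\kappa(q^*)\ge\theta(t^*)$. The minimax theorem for matrix games gives a probability vector $\mu$ on $I(q^*)$ such that

$$\sum_\alpha\mu_\alpha A\phi_\alpha(q^*,\xi)\ge\theta(t^*)\qquad\text{for all }\xi\in\Sigma.$$

By the choice of $\Lambda$, for $s\le t<t^*$ and all $\xi\in\Sigma$,

$$\sum_\alpha\mu_\alpha A\phi_\alpha(q(t),\xi)\ge\theta(t^*)-\Lambda(t^*-t)=\theta(t). \tag{2.6}$$

Now consider

$$g(t)=\sum_\alpha\mu_\alpha\big(\phi_\alpha(q(t))+a_\alpha\big)-v^a(q(t))\ge0.$$

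Subtracting (2.5) from (2.6), with $\xi=\lambda(q(t))$, gives $g'>0$ almost everywhere. Hence $g(t^*)>0$. But $\mu$ is supported on $I(q^*)$, so $g(t^*)=0$. This contradiction proves the invariance. Integrating (2.5) gives (2.4). □

## 3 Approximation of optimal feedback control

### 3.1 Finitely many smooth laws

Let $\mathcal H^r$ denote $r$-dimensional Hausdorff measure. We use the following consequence of Eilenberg's inequality [9, 2.10.25].

**(E)** If $X$ is a subset of a Euclidean space, $\mathcal H^r(X)=0$ with $r\ge1$, and $g:X\to\mathbb R$ is locally Lipschitz, then $\mathcal H^{r-1}(g^{-1}(c))=0$ for almost every $c\in\mathbb R$.

Since $\mathcal H^0$ is counting measure, an $\mathcal H^0$-null set is empty.

**Theorem 3.1** [Nearly optimal smooth laws] *Assume* (H). *Let $1\le r\le P$ be integers, let $Z\subset Q$ be compact with $\mathcal H^r(Z)=0$, and let $\varepsilon_0>0$. Then there are smooth laws $m_1,\dots,m_P$, compact sets $Z_1,\dots,Z_P\subset Z$ and $\delta>0$ such that:*

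(i) *each point of $Z$ belongs to all but at most $r-1$ of the sets $Z_i$;*

(ii) *every $\delta$-trajectory of $m_i$ that starts in $Z$ within distance $\delta$ of $Z_i$ has loss at most $\varepsilon_0$.*

*In particular, $\Gamma_r(Z)=0$.*

*Proof* Use the construction of Sect. 2 with $\varepsilon=\varepsilon_0/(4T+3)$. We label each initial point by a step containing it, and work with

$$\widetilde Z=\{(l,q):0\le l<N,\ q\in Z\cap Q_l\}.$$

This set is compact and $\mathcal H^r$-null.

*Step 1: Concatenating the local laws.* For each law $i$ and step $j$ we shall choose a vector $a^{ij}\in[0,\varepsilon h]^M$. Once it is chosen, fix a domain $O_{ij}=O_j(a^{ij})$ and a map $\lambda_{ij}$ as in Proposition 2.1.

For $\zeta=(l,q)$, define the entry points $X_{ij}(\zeta)$, $j\ge l$, as follows. Put $X_{il}(\zeta)=q$. If $X_{ij}(\zeta)\in O_{ij}$, follow $\lambda_{ij}$ until time $s_{j+1}$ and call the endpoint $X_{i,j+1}(\zeta)$. Otherwise stop.

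Each $X_{ij}$ is defined and locally Lipschitz on a relatively open subset of $\widetilde Z$. It depends only on the choices made for law $i$ at steps *before* $j$.

Let $G_i$ be the set of $\zeta$ for which all entry points lie in the corresponding domains. It is relatively open. Let $F_{ij}$ be the set of $\zeta$ in the domain of $X_{ij}$ such that

$$(\phi_\alpha-\phi_\beta)(X_{ij}(\zeta))=a^{ij}_\beta-a^{ij}_\alpha\quad\text{for some }\alpha\ne\beta. \tag{3.1}$$

By Proposition 2.1(i), $\widetilde Z\setminus G_i\subset\bigcup_jF_{ij}$.

*Step 2: General position.* Choose the vectors $a^{ij}$ one at a time, in order of increasing $j$. At each stage, let $F_i$ be the union of the sets $F_{ij}$ defined so far. We maintain the property

$$\mathcal H^{r-|S|}\Big(\bigcap_{i\in S}F_i\Big)=0\qquad\text{for all }S\subset\{1,\dots,P\},\ |S|\le r, \tag{3.2}$$

where the intersection over $S=\emptyset$ is $\widetilde Z$. It holds initially, when all $F_i$ are empty.

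Suppose that $a^{ij}$ is the next vector to be chosen. Only sets $S$ containing $i$ are affected. For such an $S$, the set $Y=\bigcap_{i'\in S\setminus\{i\}}F_{i'}$ is $\mathcal H^{r-|S|+1}$-null.

The left sides of (3.1) are locally Lipschitz functions that are already fixed. By (E), the set $Y\cap F_{ij}$ is $\mathcal H^{r-|S|}$-null for almost every $a^{ij}$. There are finitely many $S$, so some $a^{ij}\in[0,\varepsilon h]^M$ preserves (3.2).

At the end, (3.2) with $|S|=r$ says that no point lies in $r$ of the sets $F_i$. Thus each $\zeta$ belongs to at least $P-r+1$ of the open sets $G_i$. It has a compact neighbourhood in $\widetilde Z$ contained in all of these. A finite subcover yields compact sets $K_i\subset G_i$ such that each $\zeta$ belongs to at least $P-r+1$ of them. Let $Z_i$ be the projection of $K_i$ to $Z$. Then (i) holds.

*Step 3: The cost.* We have $v\le v^{a^{ij}}\le v+\varepsilon h$. By (2.4), along the $i$-th trajectory from $\zeta\in G_i$ the quantity $v+\int L\,dt$ increases by at most $4\varepsilon h$ on each step. By (2.1), its total cost is at most

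$$v(q)+4T\varepsilon+\varepsilon\le w(q)+(4T+2)\varepsilon.$$

*Step 4: Extension and smoothing.* During step $j$, the trajectories from $K_i$ sweep out a compact subset of $O_{ij}$. Take a smooth cutoff $0\le\chi_{ij}\le1$ that equals one on this subset and has compact support in $O_{ij}$, relative to $Q_j$. Fix $\xi_0\in\Sigma$, and define on step $j$

$$\lambda_i=\chi_{ij}\lambda_{ij}+(1-\chi_{ij})\xi_0.$$

This is a relaxed law on all of $Q$, and its trajectories from $Z_i$ are those just constructed. Hence

$$J(q;\lambda_i)\le w(q)+(4T+2)\varepsilon,\qquad q\in Z_i. \tag{3.3}$$

Both sides are Lipschitz in $q$. Lemma 2.1(i), with $\eta$ and $\delta$ small enough, now gives (ii). Taking $P=r$ proves the last assertion. □

Every subset of $Q$ is $\mathcal H^{n+2}$-null, and every subset of $\mathbb R^n\times\{0\}$ is $\mathcal H^{n+1}$-null. This proves the first part of Theorem 1.1.

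### 3.2 Time-space discretization and supersolutions

**Corollary 3.1** [No condition on the mesh ratio] *Take the laws of Theorem 3.1. Tabulate them with time step $\tau$ on any triangulation, of mesh size $k$, of a polyhedron containing the ball $\|x\|\le R+1+M_fT$. Suppose that states are measured with error at most $e$. Choose an index $i$ such that the measured initial point is within $e$ of $Z_i$. At the initial time and at each later grid time, interpolate the current row of the $i$-th table at the measured state, and hold that control.*

*There is $\delta_0>0$ such that the loss from every point of $Z$ is at most $\varepsilon_0$ whenever $\tau,k,e\le\delta_0$.*

*Proof* Such an index exists by Theorem 3.1(i), and the true initial point is within $2e$ of $Z_i$. The applied control lies in $\mathbb U$ and differs from $m_i(y(t),t)$ by $O(\tau+k+e)$. Apply Theorem 3.1(ii). □

**Corollary 3.2** [Polynomial supersolutions] *Assume* (H). *For all $R,\varepsilon_0>0$ there are polynomials $v_1,\dots,v_{n+2}$ that satisfy, everywhere on $\overline D$,*

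$$\min_{u\in\mathbb U}Av_i(q,u)<0,\qquad v_i(\cdot,T)>\psi,$$

*and such that $w\le\min_iv_i\le w+\varepsilon_0$ for $\|x\|\le R$, $0\le t\le T$.*

*Proof* Carry out the proof of Theorem 3.1 with $Z=\{\|x\|\le R\}\times[0,T]$, $P=r=n+2$ and accuracy $\varepsilon_0/2$. Apply Lemma 2.1(ii) to each $\lambda_i$, and let $v_i$ be the resulting polynomial plus $2\eta(1+T-t)$. Both strict inequalities follow.

Also $v_i\ge J(\cdot\,;\lambda_i)\ge w$, where the last inequality comes from Lemma 2.1(i). For small $\eta$, (3.3) gives the upper bound. □

## 4 Lower bounds on the number of laws

### 4.1 An example

Let $p_1,\dots,p_{n+1}$ be the unit vertices of a regular simplex centred at the origin of $\mathbb R^n$, and let $p_0=0$. Let $\mathbb U$ be the closed unit ball, and take

$$T=2,\quad f=u,\quad L=\tfrac12\|u\|^2,\quad \psi(x)=\min\Big\{0,\ \tfrac12+\min_{\alpha\ge1}p_\alpha\cdot x\Big\}. \tag{4.1}$$

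To satisfy (H), truncate $\psi$ below at $-n-2$. No trajectory from the initial sets used below reaches the truncated region.

**Theorem 4.1** [Sharpness] *For* (4.1) *there are compact sets $Z\subset Q$ and $Z_0\subset\mathbb R^n\times\{0\}$ with $\Gamma_{n+1}(Z)\ge1/16$ and $\Gamma_n(Z_0)\ge1/16$.*

*Proof* Put $\ell_0=0$ and $\ell_\alpha(x,s)=p_\alpha\cdot x+(s-1)/2$ for $\alpha\ge1$. Completing the square gives

$$J_q(u)=\min_{0\le\alpha\le n+1}\Big\{\ell_\alpha(q)+\frac12\int_s^2\|u+p_\alpha\|^2dt\Big\},\qquad w=\min_\alpha\ell_\alpha. \tag{4.2}$$

The function $\bar\ell=(s-1)/4$ is a convex combination of the $\ell_\alpha$, so $w\le\bar\ell$. Let

$$Z=\{q:\ell_\alpha(q)-\bar\ell(q)\le1/16,\ \ 0\le\alpha\le n+1\}.$$

This is an $(n+1)$-simplex on which $3/4\le s\le5/4$ and $\|x\|\le n/8$. On its $\alpha$-th facet, $\ell_\alpha-w\ge1/16$.

Suppose that $r$ smooth laws achieve loss less than $1/16$ throughout $Z$. Let $u^i_q$ be the control generated by law $i$ from $q$. By (4.2), the relatively open sets

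$$G_{i\alpha}=\Big\{q\in Z:\ \ell_\alpha(q)-w(q)+\frac12\int_s^2\|u_q^i+p_\alpha\|^2dt<\frac1{16}\Big\}$$

cover $Z$.

For fixed $i$ these sets are disjoint. Indeed, at a point of $G_{i\alpha}\cap G_{i\beta}$, the triangle inequality in $L^2$ would give $(2-s)\|p_\alpha-p_\beta\|^2<1/2$. For $\alpha\ne\beta$ the left side is at least $3/4$.

The open sets $W_\alpha=\bigcup_iG_{i\alpha}$ cover $Z$, and $W_\alpha$ misses the $\alpha$-th facet. By the covering form of Sperner's lemma, such a cover has a point common to all its $n+2$ members. By disjointness, this requires $n+2$ different indices $i$. Thus $r\ge n+2$.

At time zero, use the $n$-simplex $Z_0=\{(x,0):p_\alpha\cdot x\le1/16,\ \alpha\ge1\}$. There $w\le-1/2$, so the sets $G_{i0}$ are empty, and $\ell_\alpha-w\ge1/16$ on the $\alpha$-th facet. The same argument gives $r\ge n+1$. □

This completes the proof of Theorem 1.1.

A uniform change of $\psi$ by $\eta$ changes every loss by at most $2\eta$, so the obstruction persists for $C^\infty$ data. The number $n+2$ in Corollary 3.2 is also sharp. Indeed, by Lemma 2.1(iii) and (i), every $C^1$ supersolution $v_i$ on $\overline D$ yields a smooth law of cost at most $v_i+\eta$.

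### 4.2 A single law

Define

$$\underline w(x,t)=\sup\Big\{w(y(0),0)-\int_0^tL\,d\sigma\Big\},\qquad \gamma=\sup_Q\,(w-\underline w),$$

where the first supremum is over all trajectories on $[0,t]$ with $y(t)=x$. The dynamic programming principle gives $\underline w\le w$.

The function $\underline w$ results from solving the HJB equation in the opposite time direction, starting from $w(\cdot,0)$. Thus $\gamma$ measures irreversibility. The relation of reversibility to regularity is studied in [2], and its relation to envelopes in [7].

Every trajectory on $[0,T]$ passing through a point $q^*$ satisfies

$$J_{(y(0),0)}(u)-w(y(0),0)\ge w(q^*)-\underline w(q^*), \tag{4.3}$$

because its cost after $q^*$ is at least $w(q^*)$.

**Theorem 4.2** [Loss of one smooth law] *Assume* (H), *and let $\Gamma^*$ be the supremum of $\Gamma_1(Z)$ over compact $Z\subset Q$.*

(i) *$\Gamma^*\ge\gamma$.*

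(ii) *Suppose that $\psi\in C^1$, and that $f,L$ have derivatives in $(x,t)$ which are continuous in $(x,t,u)$. Then $\Gamma^*=0$ if and only if $\gamma=0$.*

(iii) *Suppose that $f=u$, $L=\|u\|^2/2$, and $\mathbb U$ is a ball about zero of radius at least $\operatorname{Lip}\psi$. Let $\Psi=\psi+\|x\|^2/(2T)$, and let $\Psi^{**}$ be its convex envelope. Then*

$$\Gamma^*=\gamma=\sup(\Psi-\Psi^{**}).$$

*Proof* (i) Fix $q^*=(x^*,t^*)$. By Peano's theorem, every smooth law has a trajectory on $[0,T]$ through $q^*$. It starts in the ball of radius $M_fT$ about $x^*$. Apply (4.3).

(ii) By (i), we need only show that $\gamma=0$ implies $\Gamma^*=0$.

Rescale $[s,T]$ to $[0,1]$. The costs of the rescaled controls are $C^1$ functions of $(x,s)$. By the variational equation, their gradients are locally equicontinuous. Hence $w$ is locally semiconcave, with a general modulus, for $0<t<T$. Its superdifferential $D^+w$ is therefore nonempty, compact, convex and upper semicontinuous [4, Chaps. 2, 3].

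Fix $q=(x,t)$ with $0<t<T$, and let $p\in D^+w(q)$. For small $\sigma>0$, choose a trajectory that attains $\underline w(q)=w(q)$ to within $\sigma^2$. Dynamic programming on $[0,t-\sigma]$ gives

$$\int_{t-\sigma}^tL\le w(y(t-\sigma),t-\sigma)-w(q)+\sigma^2\le-\int_{t-\sigma}^tp\cdot(f,1)+o(\sigma).$$

Dividing by $\sigma$ and passing to the limit, we obtain

$$\min_u\{p\cdot(f(q,u),1)+L(q,u)\}\le0\qquad\text{for all }p\in D^+w(q). \tag{4.4}$$

Let $w_\tau$ be a mollification of $w$. If $\tau\to0$ and $q_\tau\to q$, every limit point of $Dw_\tau(q_\tau)$ lies in $D^+w(q)$, by convexity and upper semicontinuity.

Fix $\eta>0$ and put $K=\overline D\cap\{\eta\le t\le T-\eta\}$. By (4.4) and compactness, for small $\tau$ we have $\min_uAw_\tau<\eta$ and $|w_\tau-w|\le\eta$ on $K$. Lemma 2.1(iii) gives a relaxed law along which $w+\int L$ increases by at most $(T+2)\eta$ in $K$. On the two remaining time intervals the increase is $O(\eta)$, since $w$ is Lipschitz. Lemma 2.1(i) gives a smooth law with loss $O(\eta)$ on $D_0$. As $R$ and $\eta$ are arbitrary, $\Gamma^*=0$.

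(iii) The bound on $\operatorname{Lip}\psi$ makes the control constraint irrelevant in the Hopf–Lax formulas for $w$ and $\underline w$. In terms of the Legendre transform, they give

$$w(z,0)=\frac{\|z\|^2}{2T}-\Psi^*(z/T),\qquad \underline\psi:=\underline w(\cdot,T)=\Psi^{**}-\frac{\|\cdot\|^2}{2T}.$$

Hence $\gamma\ge\sup(\psi-\underline\psi)=\sup(\Psi-\Psi^{**})$.

The function $\underline\psi$ is bounded and has Lipschitz constant at most $\operatorname{Lip}\psi$. Let $g$ be $1-\eta$ times its mollification at scale $\eta$. Then $D^2g\ge-(1-\eta)I/T$. So the equation $Y+(T-t)\nabla g(Y)=x$ has a unique solution $Y(x,t)$, which is smooth.

The smooth law $m=-\nabla g(Y)$ moves the state along the straight line to $Y$, and is optimal for the final cost $g$. Its loss for the final cost $\psi$ is at most $\sup(\psi-g)+\sup(g-\psi)$. As $\eta\to0$, $g$ converges uniformly to $\underline\psi\le\psi$. Thus $\Gamma^*\le\sup(\psi-\underline\psi)$, and (i) completes the proof. □

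## 5 A switching algorithm

### 5.1 The algorithm

If switching is allowed, the dependence on the dimension disappears. The algorithm uses a smooth law $m$, a smooth open-loop control $u^0$, reset times $s_j=jh$, closed sets $S_j\subset Q_j$, and a bit $b$.

Take any sampling partition containing the initial time and all later reset times. At a sampling time $t\in[s_j,s_{j+1})$, let $\hat y$ be the measured state.

**Step 1: Resetting.** If $t=s_j$ or $t$ is the initial time, set $b=0$.

**Step 2: Switching.** If $(\hat y,t)\in S_j$, set $b=1$.

**Step 3: Applying the control.** Until the next sampling time, apply $u^0(t)$ if $b=0$, and $m(\hat y,t)$ if $b=1$.

**Theorem 5.1** [One bit suffices] *Assume* (H). *For every compact $Z\subset Q$ and $\varepsilon_0>0$, there are $m,u^0,h,S_j$ and $\delta>0$ such that the algorithm has loss at most $\varepsilon_0$ from every point of $Z$, whenever all sampling intervals and measurement errors are at most $\delta$.*

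*Proof* Use Sect. 2 with $\varepsilon=\varepsilon_0/(5T+3)$ and $a=0$, and write $O_j=O_j(0)$. We first construct one open-loop signal that takes every state through $O_j$.

Choose $\sigma>0$ and $\eta\in(0,1)$ with $2\sigma<h$, $2B\sigma\le\varepsilon h$ and $B\eta<\varepsilon$. On step $j$ put

$$t_0=s_j,\qquad t_\alpha=s_j+\sigma\eta^{M-\alpha}\quad(1\le\alpha\le M).$$

Let $\nu=\nu_\alpha$ on $[t_{\alpha-1},t_\alpha)$, and $\nu=\nu_M$ on the rest of the step.

Let $q(t)$ be the trajectory of $\nu$ from a point $q(s_j)\in D_0$, and take $\alpha\in I(q(s_j))$. We have $v\le\phi_\alpha$, with equality at the start. Hence (2.1) gives

$$v(q(t_\alpha))-v(q(s_j))+\int_{s_j}^{t_\alpha}L\,dt\le(B\eta+\varepsilon)(t_\alpha-s_j)<2\varepsilon(t_\alpha-s_j). \tag{5.1}$$

For almost every $t$, we have $\frac d{dt}v+L=A\phi_\beta(q(t),\nu(t))$ for *every* $\beta\in I(q(t))$. This quantity is therefore at least $\kappa(q(t))$, which is at least $2\varepsilon$ outside $O_j$. By (5.1), the trajectory meets $O_j$ by time $s_j+\sigma$.

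Let $d_j(q)=\operatorname{dist}(q,Q_j\setminus O_j)$. The maximum of $d_j(q(t))$ over $[s_j,s_j+\sigma]$ is a positive continuous function of the starting point. By compactness it is at least $5\rho$, for some $\rho>0$ independent of that point and of $j$. Define

$$S_j=\{q\in Q_j:d_j(q)\ge2\rho\},\qquad K_j=\{q\in D_0\cap Q_j:d_j(q)\ge\rho\}.$$

Obtain $u^0$ from $\nu$ by Lemma 2.1(i), with accuracy $\rho$.

The trajectories of Proposition 2.1 from $K_j$ sweep out a compact subset of $O_j$. Extend the local laws as in Step 4 of the proof of Theorem 3.1, and apply Lemma 2.1(i). By (2.4), we obtain $m$ and $\delta'>0$ such that $v+\int L$ increases by at most $4\varepsilon h$ along every $\delta'$-trajectory of $m$ from $K_j$ to time $s_{j+1}$.

Choose $\delta\le\sigma$ with $(2+M_f)\delta\le\rho$. Take it also so small that the sampled controls satisfy the tolerances of Lemma 2.1(i) for both $u^0$ and $m$.

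Consider a complete step. While $b=0$, the true trajectory stays within $\rho$ of that of $\nu$. Unless a switch occurs earlier, it therefore reaches $d_j\ge4\rho$ by time $s_j+\sigma$, and the next measurement lies in $S_j$. So the switch occurs by time $s_j+2\sigma$. At the switch, the true point lies in $K_j$.

Thus $v+\int L$ increases by at most $2B\sigma+4\varepsilon h\le5\varepsilon h$ on each complete step. On an incomplete first step it increases by at most $Bh\le\varepsilon$. By (2.1), the loss is at most $(5T+3)\varepsilon=\varepsilon_0$. □

### 5.2 Necessity of the memory

The next result is a quantitative form of the sensitivity found in [11,14]. It applies to every memoryless law, including that of [10].

**Theorem 5.2** [Memoryless laws] *Assume* (H), *and let $\gamma'<\gamma$ and $\delta>0$. There are a ball $K\subset\mathbb R^n$ and $\tau_0>0$ with the following property. For every map $m:Q\to\mathbb U$ and every uniform partition $t_j=j\tau$ of $[0,T]$ with $\tau\le\tau_0$, there are $z\in K$ and errors $\|e_j\|\le\delta$ such that the control*

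$$u(t)=m(y(t_j)+e_j,t_j),\qquad t\in[t_j,t_{j+1}),$$

*has loss greater than $\gamma'$ from $(z,0)$.*

*Proof* Choose $q^*=(x^*,t^*)$ with $(w-\underline w)(q^*)>\gamma'$. Let $K$ be the closed ball of radius $M_fT$ about $x^*$. Take a finite Lipschitz partition of unity $\{\rho_i\}$ on $\mathbb R^n$ and points $x_i$ such that $\|y-x_i\|\le\delta$ whenever $\rho_i(y)>0$ and $\|y-x^*\|\le2M_fT$.

For $g=(f,L)$, put

$$\bar g(y,t)=\sum_i\rho_i(y)\,g(y,t,m(x_i,t_j)),\qquad t\in[t_j,t_{j+1}).$$

These are the dynamics and running cost of a relaxed law. They are Lipschitz on each slab, uniformly in $m$ and $\tau$. The relaxed trajectory through $q^*$ starts at some $z\in K$. By chattering, it is a limit of ordinary trajectories through $q^*$, with convergence of the costs. So it satisfies (4.3).

Now start the sampled system at $z$. At time $t_j$, draw $i$ with probability $\rho_i(y(t_j))$, and put $e_j=x_i-y(t_j)$. Then

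$$\int_{t_j}^{t_{j+1}}\big[g(y,t,u)-\bar g(y,t)\big]dt=\tau\xi_j+O(\tau^2),$$

where the $\xi_j$ are bounded martingale differences. By the inequalities of Doob and Gronwall, the expected cost differs from the relaxed cost by $O(\sqrt\tau)$, uniformly in $m$. For small $\tau$, some realization therefore has loss greater than $\gamma'$. □

In example (4.1) the function $\Psi$ is not convex, so $\gamma>0$ by Theorem 4.2(iii). The bit in Theorem 5.1 therefore cannot be removed in general.

## 6 Concluding remarks and future works

Under (H), the amount of discontinuity needed for near-optimality on a compact set does not grow with the accuracy. One initial choice among $n+2$ smooth laws is enough, and this number is sharp. With repeated switching, one bit of memory is enough. Both constructions tolerate small measurement errors at arbitrarily fast sampling rates.

The proofs use compactness, and give no rate in $\varepsilon$ for the gains or for the tolerance $\delta$. Such estimates are needed before the constructions can be compared in cost with the scheme of [10]. We have also not determined the least number of laws for a given problem, beyond the one-law criterion of Theorem 4.2, or the exact loss of a single law for general nonlinear systems.

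## References

1. Ancona, F., Bressan, A.: Nearly time optimal stabilizing patchy feedbacks. Ann. Inst. H. Poincaré Anal. Non Linéaire **24**, 279–310 (2007)
2. Barron, E.N., Cannarsa, P., Jensen, R., Sinestrari, C.: Regularity of Hamilton–Jacobi equations when forward is backward. Indiana Univ. Math. J. **48**, 385–409 (1999)
3. Bressan, A., Priuli, F.S.: Nearly optimal patchy feedbacks. Discrete Contin. Dyn. Syst. **21**, 687–701 (2008)
4. Cannarsa, P., Sinestrari, C.: Semiconcave Functions, Hamilton–Jacobi Equations, and Optimal Control. Birkhäuser, Boston (2004)
5. Clarke, F.H., Ledyaev, Yu.S., Sontag, E.D., Subbotin, A.I.: Asymptotic controllability implies feedback stabilization. IEEE Trans. Automat. Control **42**, 1394–1407 (1997)
6. Clarke, F.H., Ledyaev, Yu.S., Rifford, L., Stern, R.J.: Feedback stabilization and Lyapunov functions. SIAM J. Control Optim. **39**, 25–48 (2000)
7. Esteve, C., Zuazua, E.: The inverse problem for Hamilton–Jacobi equations and semiconcave envelopes. SIAM J. Math. Anal. **52**, 5627–5657 (2020)
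8. Farber, M.: Topological complexity of motion planning. Discrete Comput. Geom. **29**, 211–221 (2003)
9. Federer, H.: Geometric Measure Theory. Springer, New York (1969)
10. Guo, B.-Z., Wu, T.-T.: Approximation of optimal feedback control: a dynamic programming approach. J. Glob. Optim. **46**, 395–422 (2010)
11. Hermes, H.: Discontinuous vector fields and feedback control. In: Differential Equations and Dynamical Systems, pp. 155–165. Academic Press, New York (1967)
12. Krasovskii, N.N., Subbotin, A.I.: Game-Theoretical Control Problems. Springer, New York (1988)
13. Kunisch, K., Vásquez-Varas, D.: Consistent smooth approximation of feedback laws for infinite horizon control problems with non-smooth value functions. J. Differ. Equ. **411**, 438–477 (2024)
14. Ledyaev, Yu.S., Sontag, E.D.: A Lyapunov characterization of robust stabilization. Nonlinear Anal. **37**, 813–840 (1999)
15. Prieur, C.: Asymptotic controllability and robust asymptotic stabilizability. SIAM J. Control Optim. **43**, 1888–1912 (2005)
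16. Prieur, C., Trélat, E.: Quasi-optimal robust stabilization of control systems. SIAM J. Control Optim. **45**, 1875–1897 (2006)
17. Rifford, L.: Semiconcave control-Lyapunov functions and stabilizing feedbacks. SIAM J. Control Optim. **41**, 659–681 (2002)
18. Rifford, L.: Stratified semiconcave control-Lyapunov functions and the stabilization problem. Ann. Inst. H. Poincaré Anal. Non Linéaire **22**, 343–384 (2005)
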